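# Exact asymptotics of the semidefinite relaxation for synchronization and community detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite programming is a standard method for estimating $n$ signs or phases from noisy pairwise comparisons. In 2016, Javanmard, Montanari and Ricci-Tersenghi used non-rigorous methods of statistical physics to predict its exact estimation error at constant signal-to-noise ratio. We prove their prediction for $\mathbb Z_2$ and $U(1)$ synchronization, at every signal-to-noise ratio above the detection threshold. We determine the limit of the optimal value, show that every nearly optimal solution has exactly one eigenvalue of order $n$, and identify the distribution of the entries of the corresponding eigenvector. The results hold for a large class of noise distributions. In particular, they give the exact misclassification rate of the relaxation in the two-group stochastic block model when the average degree diverges, however slowly.

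## 1 Introduction

In a synchronization problem, one observes a Hermitian matrix

$$
Y=\frac{\lambda}{n}\,xx^*+W, \tag{1}
$$

where $x\in\mathbb F^n$ is unknown with $|x_i|=1$, the noise $W$ has off-diagonal entries of variance $1/n$, and $\lambda>0$ is the signal-to-noise ratio. For $\mathbb F=\mathbb R$ this is $\mathbb Z_2$ synchronization, which is closely related to community detection. For $\mathbb F=\mathbb C$ it is angular, or $U(1)$, synchronization [15]. Maximum likelihood estimation of $x$ is a non-convex problem, and it is commonly replaced by the semidefinite program

$$
\mathrm{SDP}(Y)=\max_{X\in\mathcal E_n}\operatorname{tr}(YX),\qquad 
\mathcal E_n=\{X\in\mathbb F^{n\times n}:\ X\succeq0,\ X_{ii}=1\text{ for all }i\}. \tag{2}
$$

The estimate of $x$ is a leading eigenvector of a maximizer. Program (2) has no tuning parameter and does not use $\lambda$.

We study its accuracy when $\lambda$ is fixed and $n\to\infty$. Javanmard, Montanari and Ricci-Tersenghi [12] treated (2) as a vector spin glass. Using the replica and cavity methods, they obtained three scalar equations whose solution should give the limiting error, and found close agreement with simulations. To our knowledge, this prediction has not been proved for any $\lambda>1$. We prove it for all $\lambda>1$ and both fields.

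**Related work.** When $\lambda\ge C\sqrt{\log n}$, the solution of (2) has rank one. This is shown with dual certificates in [3] for the real case, and in [16], which improves on [4], for the complex case. In the regime $\lambda\to\infty$, Fei and Chen [9] obtain the optimal error exponent in the real case, and Gao and Zhang [10] obtain the optimal leading constant in the complex case. Guédon and Vershynin [11] use Grothendieck's inequality to bound the error on sparse graphs when the signal-to-noise ratio is a large constant. None of these results determines the error at a fixed $\lambda$.

The closest rigorous work is that of Montanari and Sen [14]. In the real case they prove that $\mathrm{SDP}(Y)/n\to2$ for $\lambda\le1$, and that this ratio stays above $2$ by a positive amount for $\lambda>1$. They also transfer the value to sparse graphs of large degree. They do not identify the limiting value or the estimation error for $\lambda>1$. The Bayes-optimal error in the real case is known [8], and it is trivial for $\lambda\le1$.

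Our proof uses Bolthausen's iterative construction of solutions of the TAP equations [6] and the associated Gaussian conditioning [5, 6]. The idea of applying the Sudakov–Fernique inequality conditionally on such an iteration is taken from Celentano [7]. We also show and use that approximate eigenvectors at the spectral edge have conditionally Gaussian entries. A result of this kind for random regular graphs appears in [2]. Our passage to non-Gaussian noise adapts the combination of Grothendieck's inequality and Lindeberg's method in [14].

**Outline and contributions of the paper.** In Section 2 we show that the equations of [12] have a solution for every $\lambda>1$, and that it always satisfies a strict stability inequality. From this we construct an approximate dual certificate and a matching feasible point. Together they determine the value of (2) and all of its near-maximizers, first for Gaussian and then for general noise. Section 3 treats the stochastic block model, and Section 4 concludes. Proofs are in the appendix. None of them relies on numerical computation.

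**Notation.** We identify $\mathbb F$ with $\mathbb R^\beta$, $\beta\in\{1,2\}$, and put $\theta=1/\beta$. A *standard Gaussian* is a variable $Z\sim N(0,\theta I_\beta)$, so that $\mathbf E|Z|^2=1$. On $\mathbb F^n$ we use the normalized inner product $\langle u,v\rangle=u^*v/n$ and its norm $\|v\|$, and we put $\|v\|_\infty=\max_i|v_i|$. For random variables, $\langle f,g\rangle=\mathbf E\,\bar fg$ and $\|f\|$ is the $L^2$ norm. Products and quotients of vectors are entrywise. The matrix norms $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the usual ones. We write $\mathcal W_2$ for the quadratic Wasserstein distance and $\Phi$ for the standard normal distribution function. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 2 Analysis

**Preliminaries.** Throughout, $\lambda>1$ is fixed and $x$ is deterministic. Until Section 2.4, $W$ is drawn from the *Gaussian ensemble*: its entries on and above the diagonal are independent, $\sqrt n\,W_{ij}$ is standard Gaussian for $i<j$, and $W_{ii}\sim N(0,2\theta/n)$ is real. This law is invariant under orthogonal (for $\mathbb F=\mathbb R$) or unitary (for $\mathbb F=\mathbb C$) conjugation. Conjugating by $\operatorname{diag}(x)$, we may therefore assume in the Gaussian case that $x=\mathbf 1$, the all-ones vector. We use the standard fact that $\|W\|_{\rm op}\to2$ in probability.

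### 2.1 The scalar equations

Let $\mu\ge0$, $0<q<1$, $r\ge0$, and put $s=\sqrt{1-q}$. For $h\in\mathbb F$, define $\rho(h)>0$ and $m(h)$ by

$$
\frac{|h|^2}{(\rho+r)^2}+\frac{s^2}{\rho^2}=1,\qquad m=\frac{h}{\rho+r}. \tag{3}
$$

Thus $\rho\ge s$ and $1-|m|^2=s^2/\rho^2$. Let $H=\mu+\sqrt q\,Z$ with $Z$ standard Gaussian. Inside expectations, $\rho$ and $m$ are evaluated at $H$. Put

$$
\chi=\mathbf E[1/\rho],\qquad b=q^{-1/2}\,\mathbf E[\bar Zm].
$$

Both $b$ and $\mathbf E\,m$ are real, by symmetry under conjugation. Up to notation, the equations of [12] are

$$
\mu=\lambda\,\mathbf E\,m,\qquad q=\mathbf E|m|^2,\qquad r=\chi-b. \tag{4}
$$

We call a solution *admissible* if $\mu>0$, $0<q<1$ and $r>0$. The second equation is equivalent to

$$
\mathbf E\,\rho^{-2}=1. \tag{5}
$$

**Proposition 1.** *For every $\lambda>1$, the system (4) has an admissible solution.*

Uniqueness will follow from Theorem 1. Until then, we fix any admissible solution and define

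$$
P(\lambda)=\mathbf E[\rho+1/\rho],\qquad \nu=\text{the law of }m(H).
$$

The equations describe a maximizer with a single eigenvalue of order $n$. For that description to be correct, it must not pay to add a second direction correlated with the signal. The next inequality rules this out.

**Proposition 2.** *Every admissible solution satisfies*

$$
\kappa:=\lambda\,\min_{t\in\mathbb R}\mathbf E\,\frac{|1-tm|^2}{\rho}<1.
$$

### 2.2 Dual and primal constructions

Let $x=\mathbf 1$. Since $\rho(H)$ is not constant, (5) gives $\mathbf E\rho^{-4}>1$. The bounded function $\psi=(\mathbf E\rho^{-4}-\rho^{-2})/(\mathbf E\rho^{-4}-1)$ satisfies

$$
\mathbf E\,\psi=1,\qquad \mathbf E[\psi/\rho^2]=0,\qquad \mathbf E[\psi|m|^2]=1. \tag{6}
$$

Given independent copies $H_1,\dots,H_n$ of $H$, let $\mathbf m,\boldsymbol\rho,\boldsymbol\psi$ be the vectors with entries $m(H_i),\rho(H_i),\psi(H_i)$. Our candidate for a dual certificate is

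$$
S=\operatorname{diag}(\boldsymbol\rho)+\chi I-Y.
$$

Write $v^\perp$ for the component of $v$ orthogonal to $\mathbf m$, and let $V=\{v:\|v\|\le1,\ \langle\mathbf m,v\rangle=0\}$. For $0<\eta<1$, let $V_\eta$ be the set of $v\in V$ that satisfy at least one of

$$
\text{(a) } |\langle v,\boldsymbol\psi v\rangle|\ge\eta,\qquad
\text{(b) } |\langle\boldsymbol\psi\mathbf m,v\rangle|\ge\eta,\qquad
\text{(c) } \|v\|\ge\eta\ \text{ and }\ \|v\|_\infty\le1/\eta .
$$

**Proposition 3.** *For every $\eta\in(0,1)$ there is $\delta>0$ with the following property. For every $\varepsilon>0$, one can couple $W$ with $(H_i)_{i\le n}$ so that, w.h.p.,*

1. *$S\succeq-\varepsilon I$;*
2. *$\langle v,Sv\rangle\ge\delta$ whenever $\|v\|\le1$ and $v^\perp\in V_\eta$.*

The first assertion bounds the value of (2) from above. The second describes the approximate kernel of $S$. Apart from multiples of $\mathbf m$, vectors in that kernel have entries distributed like $G/\rho(H)$, with $G$ Gaussian and independent of $H$. Such vectors also give a matching feasible point.

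**Proposition 4.** *For every $\varepsilon>0$, w.h.p. $\mathrm{SDP}(Y)\ge n(P(\lambda)-\varepsilon)$.*

### 2.3 The value and the estimation error

We measure the distance of a matrix from the predicted form by

$$
\Delta(X)=\inf_{u\in\mathbb F^n}\left\{\frac1n\|X-uu^*\|_F+\mathcal W_2\Big(\frac1n\sum_{i=1}^n\delta_{\bar x_iu_i},\ \nu\Big)\right\}.
$$

**Theorem 1.** *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $\lambda>1$. The admissible solution of (4) is unique. Under model (1) with Gaussian noise:*

1. *$\mathrm{SDP}(Y)/n\to P(\lambda)$ in probability.*
2. *For every $\eta>0$ there is $\delta>0$ such that, w.h.p., every $X\in\mathcal E_n$ with $\operatorname{tr}(YX)\ge\mathrm{SDP}(Y)-\delta n$ satisfies $\Delta(X)\le\eta$.*

**Corollary 1.** *Let $X\in\mathcal E_n$ satisfy $\operatorname{tr}(YX)\ge \mathrm{SDP}(Y)-o_{\mathbf P}(n)$. Let $\ell_1\ge\ell_2\ge\cdots$ be its eigenvalues, and let $\hat u$ be a leading eigenvector scaled so that $\hat u^*\hat u=\ell_1$. There are unit scalars $\omega=\omega_n$ such that the empirical law of $(\omega\bar x_i\hat u_i)_{i\le n}$ converges to $\nu$ in $\mathcal W_2$, in probability. Moreover, in probability,*

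$$
\frac{\ell_1}{n}\to q,\qquad \frac{\ell_2}{n}\to0,\qquad \frac{x^*Xx}{n^2}\to\frac{\mu^2}{\lambda^2},\qquad
\min_{c\in\mathbb F}\|c\hat u-x\|^2\to1-\frac{\mu^2}{\lambda^2q}. \tag{7}
$$

*If $\mathbb F=\mathbb R$, the fraction of indices with $\operatorname{sign}(\omega\hat u_i)\ne x_i$ tends to $\Phi(-\mu/\sqrt q)$.*

*Remarks.*

1. The last limit in (7) is the mean squared error predicted in [12]. It is attained with the deterministic modulus $|c|=\mu/(\lambda q)$.
2. Since $q<1$, a positive fraction of the trace of $X$ is carried by eigenvalues of order $o(n)$. The solution is thus close to rank one in Frobenius norm, but not in nuclear norm.
3. In the real case, the estimator $c\hat u$ is not Bayes-optimal for any $\lambda>1$. Indeed, apply the map $u\mapsto\tanh(\mu\,m^{-1}(u)/q)$, extended by $\pm1$ outside $(-1,1)$, to the entries of $\hat u$. The limiting error becomes $1-\mathbf E\tau^2$, where $\tau=\tanh(\mu|H|/q)$. By Cauchy–Schwarz, $\mu^2/(\lambda^2q)=(\mathbf E|m|\tau)^2/\mathbf E m^2<\mathbf E\tau^2$. The inequality is strict because $|m|\to1$ polynomially and $\tau\to1$ exponentially as $|H|\to\infty$, so the two are not proportional.

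### 2.4 General noise

**Condition 1.** *The matrix $W$ is Hermitian and $\operatorname{tr}W=o_{\mathbf P}(n)$. Its entries above the diagonal are independent and centered. Viewed as vectors in $\mathbb R^\beta$, they satisfy*

$$
\Lambda_n:=\frac1n\sum_{i<j}\left(\Big\|\operatorname{Cov}(W_{ij})-\frac\theta nI_\beta\Big\|_{\rm op}+\mathbf E|W_{ij}|^3\right)\to0 .
$$

The condition allows sparse matrices whose operator norm diverges.

**Theorem 2.** *Theorem 1 and Corollary 1 hold for every noise matrix satisfying Condition 1.*

## 3 Application to community detection

Let $x\in\{\pm1\}^n$. Let $A$ be the adjacency matrix of a graph in which each pair $\{i,j\}$ is an edge, independently, with probability $(d+\lambda\sqrt d\,x_ix_j)/n$. As in [14], we apply (2) to the centered adjacency matrix.

**Corollary 2.** *Let $\lambda>1$, $d=d_n\to\infty$ and $d=o(n)$, and take the solution of (4) for $\mathbb F=\mathbb R$. Then, in probability,*

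$$
\frac{1}{n\sqrt d}\,\mathrm{SDP}\Big(A-\frac dn\mathbf 1\mathbf 1^\top\Big)\to P(\lambda).
$$

*Up to a global sign, the signs of a leading eigenvector of any maximizer misclassify a fraction $\Phi(-\mu/\sqrt q)+o_{\mathbf P}(1)$ of the vertices.*

*Remarks.*

1. The degree may diverge arbitrarily slowly. By a diagonal argument, the same limits arise if first $n\to\infty$ and then $d\to\infty$.
2. The conclusion is unchanged if an adversary adds or deletes $o(n\sqrt d)$ edges. This changes the objective by $o(n\sqrt d)$ uniformly on $\mathcal E_n$, and Theorem 2 covers all near-maximizers.
3. In practice, (2) is often solved over matrices $X=RR^\top$ with $R\in\mathbb R^{n\times k}$. By [13], every local maximizer of that problem has value at least $\mathrm{SDP}(Y)-(\mathrm{SDP}(Y)+\mathrm{SDP}(-Y))/(k-1)$. Appendix F shows that $\mathrm{SDP}(\pm Y)=O_{\mathbf P}(n)$. Hence our formulas apply to all these local maximizers as soon as $k\to\infty$.

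## 4 Conclusion

We have proved the formulas of [12] for semidefinite programming in $\mathbb Z_2$ and $U(1)$ synchronization throughout the range $\lambda>1$, and extended them to block models of diverging degree. The predictions of [12] for graphs of fixed average degree are of a different form and are not covered by our results.

## Appendix A. Proof of Proposition 1

We first record some calculus, valid for $0<q<1$ and $r\ge0$. Define the following functions of $|h|$:

$$
a=|m|,\qquad p=\frac1{\rho+r},\qquad w=\frac1{\rho+r(1-a^2)}.
$$

By (3), $\rho=s/\sqrt{1-a^2}$ and $|h|=(\rho+r)a$. Differentiating with respect to $|h|$ gives

$$
a'=(1-a^2)w=p-pw\rho a^2,\qquad (1/\rho)'=-aw/\rho. \tag{8}
$$

The map $m$ is smooth. Its Jacobian is symmetric, with radial eigenvalue $a'\in(0,p]$ and, if $\beta=2$, tangential eigenvalue $p$.

For a vector field $g$ on $\mathbb R^\beta$ with bounded derivative, Gaussian integration by parts reads

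$$
\mathbf E[(H-\mu)\cdot g(H)]=\theta q\,\mathbf E\operatorname{div}g(H). \tag{9}
$$

Taking $g=m$ yields

$$
b=\theta\,\mathbf E\operatorname{div}m=\mathbf E[p-\theta pw\rho a^2]. \tag{10}
$$

In particular, $b<\chi$ when $r=0$.

For $\mu,r\ge0$ and $q\in[0,1]$, define the continuous function

$$
F(\mu,q,r)=-\frac{\mu^2}\lambda+rq+\mathbf E\max_{|z|\le1}\Big\{2\operatorname{Re}(\bar Hz)-r|z|^2+2s\sqrt{1-|z|^2}\Big\}.
$$

For $0<q<1$, the unique maximizer is $z=m(H)$. The envelope theorem gives

$$
\partial_\mu F=2(\mathbf E m-\mu/\lambda),\qquad \partial_rF=q-\mathbf E|m|^2,\qquad \partial_qF=r+b-\chi. \tag{11}
$$

Let $\Psi(\mu,q)=\inf_{r\ge0}F(\mu,q,r)$. This function is upper semicontinuous, and

$$
\Psi(\mu,q)\le F(\mu,q,0)=-\frac{\mu^2}\lambda+2\,\mathbf E\sqrt{|H|^2+s^2}\le-\frac{\mu^2}\lambda+2\sqrt{1+\mu^2}.
$$

Hence $\Psi$ attains its maximum, and $\Psi(0,q)\le2$. Letting $r\to\infty$ shows that $\Psi(\mu,0)\le2$ as well.

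*The maximum exceeds 2.* Let $\varphi$ be a bounded function of $Z$ with $\|\varphi\|=1$ and $\mathbf E\varphi>0$. For small $\varepsilon$, choose $z=\varepsilon\varphi$, $q=\varepsilon^2$ and $\mu=\lambda\varepsilon\mathbf E\varphi$. The terms in $r$ cancel, so

$$
\Psi(\mu,q)\ge2+\varepsilon^2\big(\lambda(\mathbf E\varphi)^2+2\operatorname{Re}\langle Z,\varphi\rangle-2\big)+O(\varepsilon^4).
$$

If $\varphi$ is close in $L^2$ to $\sqrt{1-\lambda^{-2}}+Z/\lambda$, the bracket is close to $\lambda+1/\lambda-2>0$. Every maximizer therefore has $\mu>0$ and $q>0$.

*Differentiability.* For $0<q<1$, the derivative $\partial_rF$ is continuous, is strictly increasing in $r$, and tends to $q$ as $r\to\infty$. The minimizer $r(\mu,q)$ is thus unique and continuous. By the envelope theorem, $\Psi$ is differentiable, with derivatives given by (11) at $r=r(\mu,q)$.

*The case $q=1$.* Fix $\mu$. We have

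$$
\partial_rF(\mu,q,0)=s^2\big(\mathbf E(|H|^2+s^2)^{-1}-1\big).
$$

Since $\beta\le2$, we have $\mathbf E|\mu+Z|^{-2}=\infty$. By Fatou's lemma, the displayed derivative is positive for $q<1$ close to $1$, so $r(\mu,q)=0$ there. Also, $\partial_qF(\mu,q,0)=b-\chi<0$. For such $q$,

$$
\Psi(\mu,1)\le F(\mu,1,0)<F(\mu,q,0)=\Psi(\mu,q).
$$

A maximizer of $\Psi$ is therefore interior, and $\partial_\mu F=\partial_qF=0$ there. It cannot have $r(\mu,q)=0$, since then $\partial_qF<0$. So $r>0$ and $\partial_rF=0$. By (11), this is an admissible solution. ∎

## Appendix B. Proof of Proposition 2

Define the function of $|H|$

$$
\tau=\mathbf E\big[\operatorname{Re}H/|H|\ \big|\ |H|\big].
$$

Given $|H|$, the direction $\omega=H/|H|$ has density proportional to $\exp(\beta\mu|H|\operatorname{Re}\omega/q)$ with respect to the uniform law on unit scalars. Thus $\tau$ is positive and increasing in $|H|>0$.

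Put

$$
B_1=\mathbf E[\operatorname{Re}m/\rho]=\mathbf E[a\tau/\rho]>0,\qquad B_2=\mathbf E[a^2/\rho],\qquad y=r/\rho.
$$

Then $\kappa=\lambda(\chi-B_1^2/B_2)$.

Since $1/\rho-p=rp/\rho$, the equation $r=\chi-b$ and (10) give

$$
r\big(1-\mathbf E[p/\rho]\big)=\theta\,\mathbf E[pw\rho a^2]. \tag{12}
$$

We now apply (9) twice, using $H=(\rho+r)m$ and (8). For the field that equals $1/\rho$ in the real direction, we obtain

$$
\mu/\lambda+rB_1-\mu\chi=-\theta q\,\mathbf E[wa\tau/\rho]. \tag{13}
$$

For the field $m/\rho$, we obtain

$$
q+rB_2-\mu B_1=q\,\mathbf E\big[p/\rho-\theta pwa^2-\theta wa^2/\rho\big].
$$

By (12), and because $p(\rho+r)=1$ and $w(\rho+r)\ge1$, the last identity implies

$$
\mu B_1-rB_2=\theta q\,\mathbf E\Big[wa^2\Big(\frac1r+\frac1\rho\Big)\Big]\ge\frac{\theta q}{r}B_2. \tag{14}
$$

Multiply (14) by $B_1/B_2$ and add (13). Using $1-rw=w(\rho-ra^2)$, we find

$$
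\frac\mu\lambda(1-\kappa)\ \ge\ \frac{\theta q}{r}\,\mathbf E\Big[\frac{a\tau}{\rho}(1-rw)\Big]
=\frac{\theta q}{r}\,\mathbf E\big[w\tau(a-ya^3)\big]. \tag{15}
$$

The last integrand need not be positive, so we use (12) once more. By (5), $1-\mathbf E[p/\rho]=r\,\mathbf E[p/\rho^2]$. Thus (12) says that $\mathbf E[\theta pw\rho a^2-py^2]=0$, which can be written as

$$
\mathbf E[wK]=0,\qquad K=\frac{\theta a^2-y^2-y^3(1-a^2)}{1+y}.
$$

As $|H|$ grows, $a$ increases from $0$ to $1$ and $y$ decreases to $0$. The numerator of $K$ is therefore increasing, and it changes sign exactly once. Let $\tau_*$ be the value of $\tau$ at that point. Then $(\tau-\tau_*)K\ge0$ everywhere, so $\mathbf E[w\tau K]\ge\tau_*\mathbf E[wK]=0$.

Finally, since $\theta\le1$, for $0<a<1$ we have

$$
K\le\frac{a^2-y^2-y^3(1-a^2)}{1+y}=a^2-ya^2-y^2(1-a^2)<a-ya^3 .
$$

The right side of (15) is thus strictly positive, and $\kappa<1$. ∎

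## Appendix C. Proof of Proposition 3

Let $Z_0,Z_1,\dots$ be independent standard Gaussians. Take $n$ independent copies of this sequence, which we call the *sample*. For a square-integrable function $f$ of the sequence, let $\mathbf f\in\mathbb F^n$ be the vector of its values on the sample. The law of large numbers gives $\langle\mathbf f,\mathbf g\rangle\to\langle f,g\rangle$. The convergence is uniform on bounded subsets of any fixed finite-dimensional space of functions.

**Lemma C.1.** *Let $\varphi_1,\dots,\varphi_N$ be orthonormal, with $\varphi_j$ a function of $Z_0,\dots,Z_{j-1}$. The Gaussian ensemble can be realized as*

$$
W=QW'Q+\frac1n\sum_{j=1}^N\big(\mathbf Z_j\boldsymbol\varphi_j^*+\boldsymbol\varphi_j\mathbf Z_j^*\big)+o_{\mathbf P}(1),\qquad
Q=I-\frac1n\sum_{j=1}^N\boldsymbol\varphi_j\boldsymbol\varphi_j^*+o_{\mathbf P}(1).
$$

*Here $W'$ is a copy of the ensemble independent of the sample, $Q$ is an orthogonal projection of corank $N$ determined by $\mathbf Z_0,\dots,\mathbf Z_{N-1}$, and the errors are in operator norm.*

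*Proof.* Apply Gram–Schmidt to the $\boldsymbol\varphi_j$ to obtain vectors with $e_j^*e_k=\delta_{jk}$, making an arbitrary choice in degenerate cases. Then $e_j$ is determined by $\mathbf Z_0,\dots,\mathbf Z_{j-1}$, and $\|\sqrt n\,e_j-\boldsymbol\varphi_j\|=o_{\mathbf P}(1)$.

Put $Q_j=I-\sum_{k\le j}e_ke_k^*$, and let $\zeta_j\sim N(0,2\theta)$ be further independent variables. Condition on all $\mathbf Z_k,\zeta_k$ with $k<j$. By invariance of the ensemble, $Q_{j-1}W'Q_{j-1}$ has the same conditional law as

$$
Q_jW'Q_j+n^{-1/2}\big(Q_j\mathbf Z_je_j^*+e_j\mathbf Z_j^*Q_j+\zeta_je_je_j^*\big).
$$

Make this replacement for $j=1,\dots,N$, and put $Q=Q_N$. The claim follows because $\mathbf E\|(I-Q_j)\mathbf Z_j\|^2=j/n$. ∎

**Lemma C.2.** *Let $Q$ be a fixed orthogonal projection, $V'$ a nonempty compact subset of $\{\|v\|\le1\}$, and $f$ a continuous real function. Let $\mathbf g$ have independent standard Gaussian entries. Then*

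$$
\min_{v\in V'}\{f(v)-\langle Qv,W'Qv\rangle\}\ \ge\ \min_{v\in V'}\{f(v)-2\|Qv\|\operatorname{Re}\langle\mathbf g,Qv\rangle\}-O_{\mathbf P}(n^{-1/2}),
$$

*with a bound on the error that does not depend on $Q$, $V'$ or $f$.*

*Proof.* The Sudakov–Fernique inequality [1, Theorem 2.2.3] states that, of two bounded Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum.

For two vectors $u,u'$, write $\alpha=\|u\|$, $\alpha'=\|u'\|$ and $c=\langle u,u'\rangle$. The increment variances of $\langle u,W'u\rangle$ and of $2\|u\|\operatorname{Re}\langle\mathbf g,u\rangle$ are, respectively,

$$
\frac{2\theta}n(\alpha^4+\alpha'^4-2|c|^2),\qquad \frac{4\theta}n(\alpha^4+\alpha'^4-2\alpha\alpha'\operatorname{Re}c).
$$

The second exceeds the first by $(2\theta/n)\big((\alpha^2-\alpha'^2)^2+2|\alpha\alpha'-c|^2\big)\ge0$. This proves the inequality between the expectations of the two minima. By the Gaussian Poincaré inequality, each minimum has variance $O(1/n)$. ∎

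**Step 1: Bolthausen's iteration.** Put $\xi_0=\sqrt q\,Z_0$. For $j\ge1$, let $M_j=m(\mu+\xi_{j-1})$. Choose a function $\varphi_j$ of $Z_0,\dots,Z_{j-1}$ such that $\varphi_1,\dots,\varphi_j$ are orthonormal and their span contains $M_j$. Let $J$ be the linear isometry with $J\varphi_k=Z_k$, and put $\xi_j=JM_j$. By induction and (4), each $\xi_j$ has the law of $\sqrt q\,Z$.

The correlations $c_j=\langle\xi_j,\xi_{j-1}\rangle/q$ are real. Indeed, $c_1=0$. If $c_j$ is real, the law of $(\xi_j,\xi_{j-1})$ is invariant under conjugation, so $qc_{j+1}=\langle M_{j+1},M_j\rangle$ is real.

Put $\varepsilon_j=\|\xi_j-\xi_{j-1}\|$, so that $\varepsilon_j^2=2q(1-c_j)$. Let $m_{(k)}$ be the component of degree $k$ in the Hermite expansion of $m(H)$. Then

$$
\varepsilon_{j+1}^2=\|M_{j+1}-M_j\|^2=2\sum_k(1-c_j^k)\|m_{(k)}\|^2\le2(1-c_j)\sum_kk\|m_{(k)}\|^2 .
$$

The last sum equals $\theta q\,\mathbf E\|\nabla m\|_F^2$, which is at most $q\,\mathbf Ep^2$ by Appendix A. Hence $\varepsilon_{j+1}^2\le\varepsilon_j^2\,\mathbf Ep^2$. Since $r>0$, (5) gives $\mathbf Ep^2<1$, and so $\varepsilon_j\to0$.

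Fix $T\ge2$, to be chosen at the end. Put $\xi=\xi_{T-1}$ and $H=\mu+\xi$, so that $m(H)=M_T$. Apply Lemma C.1 with $N=T$. This defines the coupling. All $o_{\mathbf P}(1)$ terms below refer to $n\to\infty$ with $T$ fixed, and they are uniform in $v$.

**Step 2: the vector $\mathbf m$ is almost in the kernel.** The variable $M_T$ is a function of $\xi$. Its projection onto $\operatorname{span}(Z_1,\dots,Z_T)$ is therefore $b\xi=J(bM_{T-1})$. Lemma C.1 gives

$$
W\mathbf m=\boldsymbol\xi_T+b\,\mathbf M_{T-1}+o_{\mathbf P}(1).
$$

As $|b|\le1$, this vector is within $2\varepsilon_T+o_{\mathbf P}(1)$ of $\boldsymbol\xi+b\mathbf m$. Moreover, $\lambda\langle\mathbf 1,\mathbf m\rangle\to\mu$, and $\mu+\xi+bm=(\rho+r+b)m=(\rho+\chi)m$. Thus $\|S\mathbf m\|\le2\varepsilon_T+o_{\mathbf P}(1)$. For $\|v\|\le1$, it follows that

$$
|\langle v,Sv\rangle-\langle v^\perp,Sv^\perp\rangle|\le\frac{2\|S\mathbf m\|}{\|\mathbf m\|}\le\frac{4\varepsilon_T}{\sqrt q}+o_{\mathbf P}(1). \tag{16}
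$$

**Step 3: comparison.** Condition on $\mathbf Z_0,\dots,\mathbf Z_T$, and apply Lemma C.2 with $\mathbf g=\mathbf Z_{T+1}$. Note that $\|\mathbf g-Q\mathbf g\|=o_{\mathbf P}(1)$. For $V'=V$, and for $V'=V_\eta$ when this set is nonempty, we obtain

$$
\min_{V'}\langle v,Sv\rangle\ge\min_{V'}L(v)-o_{\mathbf P}(1), \tag{17}
$$

where

$$
L(v)=\langle v,\boldsymbol\rho v\rangle+\chi\|v\|^2-\lambda|\langle\mathbf 1,v\rangle|^2-2\operatorname{Re}\langle\boldsymbol\Gamma_v,v\rangle,\qquad
\Gamma_v=\sum_{j\le T}\langle\boldsymbol\varphi_j,v\rangle Z_j+\|Qv\|Z_{T+1}.
$$

Here $\Gamma_v$ is regarded as an element of $\operatorname{span}(Z_1,\dots,Z_{T+1})$ with the displayed coefficients. For $v\in V$,

$$
\|\Gamma_v\|=\|v\|+o_{\mathbf P}(1),\qquad \langle\xi_T,\Gamma_v\rangle=\langle\mathbf m,v\rangle=0.
$$

The component of $\Gamma_v$ along $\xi$ thus has norm at most $\varepsilon_T/\sqrt q+o_{\mathbf P}(1)$.

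Let $G_1,\dots,G_T$ be an orthonormal basis of the orthogonal complement of $\xi$ in that span. These are standard Gaussians independent of $H$. Put $N_v^2=\sum_k|\langle\mathbf G_k,v\rangle|^2$, which is at most $1+o_{\mathbf P}(1)$. Then

$$
2\operatorname{Re}\langle\boldsymbol\Gamma_v,v\rangle\le2\|v\|N_v+\frac{2\varepsilon_T}{\sqrt q}+o_{\mathbf P}(1)\le\chi\|v\|^2+\frac{N_v^2}\chi+\frac{2\varepsilon_T}{\sqrt q}+o_{\mathbf P}(1). \tag{18}
$$

**Step 4: use of the stability inequality.** Define

$$
u_v=\frac1\chi\sum_k\langle\mathbf G_k,v\rangle\frac{\mathbf G_k}{\boldsymbol\rho},\qquad e_v=v-u_v.
$$

Since $\mathbf E[\bar G_kG_l/\rho]=\chi\delta_{kl}$, expanding the square gives

$$
\langle e_v,\boldsymbol\rho e_v\rangle=\langle v,\boldsymbol\rho v\rangle-N_v^2/\chi+o_{\mathbf P}(1).
$$

Let $t$ be the minimizer in Proposition 2. As $v\perp\mathbf m$, and the $G_k$ are centered and independent of $H$,

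$$
\langle\mathbf 1,v\rangle=\langle\mathbf 1-t\mathbf m,v\rangle=\langle\mathbf 1-t\mathbf m,e_v\rangle+o_{\mathbf P}(1).
$$

By Cauchy–Schwarz, $\lambda|\langle\mathbf 1-t\mathbf m,e_v\rangle|^2\le(\kappa+o_{\mathbf P}(1))\langle e_v,\boldsymbol\rho e_v\rangle$. Combine these facts with (18) and $\rho\ge s$. With $c_0=s(1-\kappa)/2>0$, we obtain w.h.p.

$$
L(v)\ge c_0\|e_v\|^2-\frac{2\varepsilon_T}{\sqrt q}-o_{\mathbf P}(1)\qquad\text{for all }v\in V. \tag{19}
$$

**Step 5: a lower bound on $\|e_v\|$ for $v\in V_\eta$.** The vector $u_v$ is the sample vector of $G/\rho$ for some $G\in\operatorname{span}(G_k)$ of norm $\sigma=N_v/\chi$. By independence and (6), both $\langle u_v,\boldsymbol\psi u_v\rangle$ and $\langle\boldsymbol\psi\mathbf m,u_v\rangle$ are $o_{\mathbf P}(1)$. In cases (a) and (b) it follows that

$$
\eta\le(\sup|\psi|)\,(2\|e_v\|+\|e_v\|^2)+o_{\mathbf P}(1).
$$

For case (c), let $Z'$ be a standard Gaussian independent of $H$, and put

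$$
k_\eta(\sigma)=\big\|(\sigma|Z'|/\rho-1/\eta)_+\big\|.
$$

This function is positive and increasing for $\sigma>0$. By (5) and the law of large numbers,

$$
\|u_v\|=\sigma+o_{\mathbf P}(1),\qquad \big\|(|u_v|-1/\eta)_+\big\|=k_\eta(\sigma)+o_{\mathbf P}(1).
$$

These statements are uniform in $v$, because the coefficients of $G$ are bounded and both sides are Lipschitz in them, with constant $O_{\mathbf P}(1)$. Hence, in case (c),

$$
\|e_v\|\ge\max\{\eta-\sigma,\,k_\eta(\sigma)\}-o_{\mathbf P}(1)\ge\min\{\eta/2,\,k_\eta(\eta/2)\}-o_{\mathbf P}(1).
$$

There is therefore $\delta>0$, depending on $\eta$ but not on $T$, such that w.h.p. $c_0\|e_v\|^2\ge2\delta$ on $V_\eta$.

Choose $T$ so that $6\varepsilon_T/\sqrt q<\min\{\varepsilon,\delta\}$. Both assertions now follow from (16), (17) and (19). ∎

## Appendix D. Proof of Proposition 4

We have

$$
qb=\mathbf E[(H-\mu)\cdot m]=\mathbf E\rho-s^2\chi+rq-\mu^2/\lambda .
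$$

Together with $r+b=\chi$, this gives

$$
P(\lambda)=\mu^2/\lambda+2qb+2s^2\chi. \tag{20}
$$

Keep the construction of Step 1 in Appendix C, and fix an integer $k$. Extend $\varphi_1,\dots,\varphi_T$ by

$$
\varphi_{j+1}=Z_j/\rho(H),\qquad T\le j<T+k^2.
$$

The variables $H,\varphi_1,\dots,\varphi_T$ depend only on $Z_0,\dots,Z_{T-1}$. By (5), the extended family is thus orthonormal. Apply Lemma C.1 to it, and extend $J$ accordingly. For every $f$ in its span,

$$
\langle\mathbf f,W\mathbf f\rangle\to2\operatorname{Re}\langle f,Jf\rangle.
$$

For $f=M_T$, the limit is $2\operatorname{Re}\langle M_T,\xi_T\rangle\ge2qb-2\varepsilon_T$.

Divide the new indices into $k$ consecutive blocks of length $k$. Let $U_l$ be $k^{-1/2}$ times the sum of the $\varphi_j$ in block $l$. For $i,j>T$ we have $\langle\varphi_i,Z_j\rangle=\chi\,1\{i=j+1\}$. Therefore

$$
\langle\mathbf U_l,W\mathbf U_l\rangle\to2\chi(1-1/k).
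$$

Also, $U_l=G'_l/\rho$, where the $G'_l$ are independent standard Gaussians that are independent of $H$.

Let $R$ have columns $\mathbf m,\ s\mathbf U_1/\sqrt k,\dots,s\mathbf U_k/\sqrt k$. The signal part of $Y$ is positive semidefinite and contributes $\mu^2/\lambda+o_{\mathbf P}(1)$ on the first column. By (20),

$$
\frac1n\operatorname{tr}(YRR^*)\ge P(\lambda)-2\varepsilon_T-\frac2k-o_{\mathbf P}(1).
$$

The squared Euclidean row norms of $R$ are independent copies of $|m|^2+(1-|m|^2)k^{-1}\sum_l|G_l'|^2$. This variable has mean $1$ and variance at most $2/k$. Normalizing the rows gives a matrix $\tilde R$ with $\tilde R\tilde R^*\in\mathcal E_n$ and $\|R-\tilde R\|_F^2\le n(2/k+o_{\mathbf P}(1))$.

The objective changes by at most $\|Y\|_{\rm op}\|R-\tilde R\|_F(\|R\|_F+\|\tilde R\|_F)$, which is $O(n/\sqrt k)$ w.h.p. Taking $T$ and $k$ large proves the claim. ∎

## Appendix E. Proofs of Theorem 1 and Corollary 1

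Fix any admissible solution. Let $\eta>0$ be small, take $\delta$ from Proposition 3, and choose $0<\varepsilon\le\delta\eta/3$. We work under the corresponding coupling. The conclusions concern $Y$ alone, so they do not depend on the coupling. Constants in $O(\cdot)$ depend only on the admissible solution.

**The value.** Since $X_{ii}=1$, uniformly over $X\in\mathcal E_n$,

$$
\frac1n\operatorname{tr}(YX)=P(\lambda)+o_{\mathbf P}(1)-\frac1n\operatorname{tr}(SX). \tag{21}
$$

As $S\succeq-\varepsilon I$ and $\operatorname{tr}X=n$, the right side is at most $P(\lambda)+\varepsilon+o_{\mathbf P}(1)$. Since $\varepsilon$ can be arbitrarily small, this and Proposition 4 prove the first assertion.

**Near-maximizers.** Suppose that $\operatorname{tr}(YX)\ge\mathrm{SDP}(Y)-\varepsilon n/2$. All statements below hold w.h.p., simultaneously for all such $X\in\mathcal E_n$. Write

$$
X=\sum_k\pi_kv_kv_k^*,\qquad \langle v_k,v_l\rangle=\delta_{kl},\qquad \pi_k\ge0,\qquad\sum_k\pi_k=1,
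$$

and decompose $v_k=\alpha_k\mathbf m+v_k^\perp$, where $|\alpha_k|\le2/\sqrt q$. By (21) and the first assertion,

$$
\sum_k\pi_k\langle v_k,(S+\varepsilon I)v_k\rangle\le3\varepsilon,
$$

and every term is nonnegative. Call $k$ *bad* if $v_k^\perp\in V_\eta$. By Proposition 3, the bad indices have total weight at most $3\varepsilon/\delta\le\eta$.

If $k$ is not bad, then (a) and (b) fail for $v_k^\perp$, and (6) gives $\langle v_k,\boldsymbol\psi v_k\rangle=|\alpha_k|^2+O(\eta)$. On the other hand, the diagonal constraints give

$$
\sum_k\pi_k\langle v_k,\boldsymbol\psi v_k\rangle=\frac1n\sum_i\psi(H_i)=1+o_{\mathbf P}(1).
$$

The bad indices contribute $O(\eta)$ to these sums, so

$$
\sum_k\pi_k|\alpha_k|^2=1+O(\eta),\qquad \frac{\mathbf m^*X\mathbf m}{n^2}=\|\mathbf m\|^4\sum_k\pi_k|\alpha_k|^2=q^2+O(\eta). \tag{22}
$$

Now suppose that $\pi_k>\eta$. Then $k$ is not bad. The diagonal constraints also give $\|v_k\|_\infty\le\pi_k^{-1/2}$, and hence, for small $\eta$,

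$$
\|v_k^\perp\|_\infty\le\eta^{-1/2}+2/\sqrt q\le1/\eta .
$$

Since (c) fails, $\|v_k^\perp\|<\eta$. By orthogonality, at most one index has this property. For that index, $|\alpha_k|^2\|\mathbf m\|^2\ge1-\eta^2$, so (22) gives $\pi_k\le q+O(\eta)$. All other weights are at most $\eta$. Thus $\sum_k\pi_k^2\le q^2+O(\eta)$, and

$$
\frac1{n^2}\|X-\mathbf m\mathbf m^*\|_F^2=\sum_k\pi_k^2-\frac{2\,\mathbf m^*X\mathbf m}{n^2}+\|\mathbf m\|^4=O(\eta).
$$

The entries of $\mathbf m$ are independent with law $\nu$. Therefore $\Delta(X)=O(\sqrt\eta)$, which proves the second assertion.

**Corollary 1.** We have $\Delta(X)=o_{\mathbf P}(1)$. Choose $u$ that nearly attains the infimum defining $\Delta(X)$. Then $\|u\|^2\to q$ and $\langle x,u\rangle\to\mu/\lambda$.

The matrix $\hat u\hat u^*$ is a best rank-one approximation of $X$, so $\|\hat u\hat u^*-uu^*\|_F=o_{\mathbf P}(n)$. This implies $\|\omega\hat u-u\|=o_{\mathbf P}(1)$ for a suitable unit scalar $\omega$. The convergence of the empirical law and the limits (7) follow. In the real case, $\nu$ has no atom at zero and $m(H)$ has the sign of $H$, which gives the last statement.

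**Uniqueness.** The argument above applies to every admissible solution. For an exact maximizer $X$, the limits of $\ell_1/n$ and $x^*Xx/n^2$ determine $q$ and $\mu$. The equation $\mathbf E|m|^2=q$ then determines $r$, because its left side is strictly decreasing in $r$. ∎

## Appendix F. Proofs of Theorem 2 and Corollary 2

Let $Y^{\rm G}$ denote the Gaussian model with the same signal. Setting the diagonal of the noise to zero shifts the objective on $\mathcal E_n$ by a constant of size $o_{\mathbf P}(n)$. We do so in both models.

**Lemma F.1.** *Let $K$ be fixed. Let $\mathcal A$ be a nonempty deterministic set of at most $e^{Kn}$ Hermitian matrices with entries bounded by $1$. Then*

$$
\frac1n\max_{A\in\mathcal A}\operatorname{tr}(YA)-\frac1n\max_{A\in\mathcal A}\operatorname{tr}(Y^{\rm G}A)\to0\quad\text{in probability}.
$$

*Proof.* The function $(tn)^{-1}\log\sum_{A}\exp(t\operatorname{tr}(YA))$ is within $K/t$ of the normalized maximum. Its second and third derivatives with respect to any one entry $W_{ij}\in\mathbb R^\beta$ are bounded by $C_t/n$.

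Replace the entries by Gaussian ones, one at a time, and expand to second order. The expectation changes by $O_t(\Lambda_n+n^{-1/2})$ in total. Letting $n\to\infty$ and then $t\to\infty$ shows that the expected normalized maxima differ by $o(1)$. By the Efron–Stein inequality, each has variance $O(n^{-2}\sum_{i<j}\mathbf E|W_{ij}|^2)=O(1/n)$. ∎

Let $\|Y\|_{\rm Gr}$ be the supremum of $|\sum_{ij}Y_{ij}(f_i,g_j)|$ over vectors $f_i,g_j$ in the unit ball of a Hilbert space with inner product $(\cdot,\cdot)$. In particular, $|\operatorname{tr}(YX)|\le\|Y\|_{\rm Gr}$ on $\mathcal E_n$. Grothendieck's inequality (see [11]), applied to real and imaginary parts, gives

$$
\|Y\|_{\rm Gr}\le C\max_{f,g\in\{\pm1\}^n}|f^\top Yg|
$$

with an absolute constant $C$. Apply Lemma F.1 to the matrices $(\omega gf^\top+\bar\omega fg^\top)/2$, where $f,g\in\{\pm1\}^n$ and $\omega\in\{1,\mathrm i\}\cap\mathbb F$. Since $\|Y^{\rm G}\|_{\rm op}\le\lambda+3$ w.h.p., there is $K_0=K_0(\lambda)$ such that, w.h.p.,

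$$
\|Y\|_{\rm Gr}\le K_0n,\qquad \|Y^{\rm G}\|_{\rm Gr}\le K_0n. \tag{23}
$$

**Lemma F.2.** *For every $\varepsilon>0$ there are $K$ and sets $\mathcal A\subset\mathcal E_n$ of size at most $e^{Kn}$ with the following property. For every $X\in\mathcal E_n$ and every Hermitian $Y$, some $A\in\mathcal A$ satisfies*

$$
\|A-X\|_F\le3\varepsilon n,\qquad |\operatorname{tr}(Y(A-X))|\le3\varepsilon\|Y\|_{\rm Gr}.
$$

*Proof.* Let $\gamma\in\mathbb F^k$ be Gaussian with covariance $I/k$. For $k$ large, there is a map $\Pi$ from $\mathbb F^k$ to a finite subset of its Euclidean unit sphere such that $\mathbf E|\Pi(\gamma)-\gamma|^2\le\varepsilon^2$.

Let $R\in\mathbb F^{n\times k}$ have independent Gaussian columns with covariance $X/k$. Obtain $\tilde R$ by applying $\Pi$ to each row. Then $\tilde R\tilde R^*\in\mathcal E_n$, and

$$
\mathbf E\tilde R\tilde R^*-X=\mathbf E(\tilde R-R)\tilde R^*+\mathbf E\,R(\tilde R-R)^*.
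$$

In each term on the right, the entries are inner products in $L^2$ of vectors of norm at most $\varepsilon$ with vectors of norm $1$. The left side thus has Frobenius norm at most $2\varepsilon n$, and its trace against $Y$ is at most $2\varepsilon\|Y\|_{\rm Gr}$ in absolute value.

Let $A$ be the average of $\lceil4/\varepsilon^2\rceil$ independent copies of $\tilde R\tilde R^*$. By Chebyshev's inequality, each of the two claimed bounds fails with probability at most $1/4$. Let $\mathcal A$ consist of all averages of this many Gram matrices of $n$ vectors from the range of $\Pi$. This set does not depend on $X$ or $Y$, and it has size $e^{O(n)}$. ∎

*Proof of Theorem 2.* By Lemma F.2 and (23), in both models the value of (2) is w.h.p. within $3\varepsilon K_0n$ of the maximum over $\mathcal A$. Lemma F.1 and Theorem 1 then give $\mathrm{SDP}(Y)/n\to P(\lambda)$.

Fix $\eta>0$. By Theorem 1 there is $\delta>0$ such that, w.h.p., $\operatorname{tr}(Y^{\rm G}X)\le n(P(\lambda)-\delta)$ for all $X\in\mathcal E_n$ with $\Delta(X)\ge\eta$. Choose $\varepsilon$ with $3\varepsilon\le\eta$ and $3\varepsilon K_0\le\delta/4$. Consider the deterministic set

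$$
\mathcal A'=\{A\in\mathcal A:\Delta(A)\ge\eta\}.
$$

By Lemma F.1, w.h.p. $\operatorname{tr}(YA)\le n(P(\lambda)-3\delta/4)$ for all $A\in\mathcal A'$.

The function $\Delta$ is $(1/n)$-Lipschitz in Frobenius norm. If $\Delta(X)\ge2\eta$, the matrix supplied by Lemma F.2 therefore lies in $\mathcal A'$, and $\operatorname{tr}(YX)\le n(P(\lambda)-\delta/2)$. This proves the second assertion of Theorem 1 for $Y$. The proof of Corollary 1 is unchanged. ∎

*Proof of Corollary 2.* The matrix $Y=d^{-1/2}(A-\frac dn\mathbf 1\mathbf 1^\top)$ has the form (1), with independent centered noise above the diagonal. We have $\operatorname{tr}W=-\sqrt d-\lambda$, and for $i<j$,

$$
\operatorname{Var}(W_{ij})=\frac1n\Big(1+O(d^{-1/2}+d/n)\Big),\qquad \mathbf E|W_{ij}|^3=O\Big(\frac1{n\sqrt d}\Big).
$$

Hence $\Lambda_n=O(d^{-1/2}+d/n)\to0$, and Theorem 2 applies. ∎
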